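# Node-wise statistical and computational thresholds in dTBM and TBM

Claude

*Autonomous unpublished manuscript*

How much signal does it take to cluster a node of a given degree in the Gaussian degree-corrected tensor block model (dTBM)? We answer this up to logarithmic factors, for arbitrary dimensions and degree sequences. We assume that the order $K\ge2$ and the numbers of clusters are fixed, and that the clusters share the large degrees evenly.

The answer is given by one explicit curve $\Psi(m)$, on which each node has a scale. The minimum of $\Psi$ above that scale is the minimax threshold. The maximum of $\Psi$ below that scale suffices for a polynomial-time estimator, and low-degree polynomials fail beneath it. Both lower bounds are worst case over the core tensor. The MLE bound of Hu (n.d.) corresponds to a single point of the curve. For $K\ge3$, equal dimensions and power-law degrees, the two thresholds agree up to logarithms exactly when the tail index is at most $2K/(K-1)$.

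## 1 Preliminary

We observe

$$\mathcal Y=\mathcal S\times_1\boldsymbol\Theta_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol\Theta_K\boldsymbol M_K+\mathcal E\in\mathbb R^{p_1\times\cdots\times p_K}.$$

Here $\boldsymbol M_k$ is the membership matrix of $z_k:[p_k]\to[r_k]$, with $2\le r_k\le r$, and $\boldsymbol\Theta_k=\mathrm{diag}(\boldsymbol\theta_k)$ holds the positive degrees. The entries of $\mathcal E$ are i.i.d. $N(0,\sigma^2)$. Only $\sigma$ and the $r_k$ are known. We take $p=\max_kp_k$ large and impose no relation among the $p_k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

An estimator *recovers mode $k$ at level $\vartheta$* if, after one permutation of the labels, $\hat z_k(i)=z_k(i)$ for all $i$ with $\theta_k(i)\ge\vartheta$. At the smallest degree, this is exact recovery.

For vectors $c_1,c_2,\dots$, or a matrix with these rows, define

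$$\operatorname{sep}(c_a)=\min_{a\ne b}\ \min_{0\le t\le1}\|tc_a-(1-t)c_b\|.$$

Moving each vector by at most $\tau$ changes $\operatorname{sep}$ by at most $\tau$. For positive numbers $\mu_a$,

$$\min_a\mu_a\cdot\operatorname{sep}(c_a)\le\operatorname{sep}(\mu_ac_a)\le\max_a\mu_a\cdot\operatorname{sep}(c_a).\tag{1}$$

For unit vectors, $\operatorname{sep}$ is half the smallest distance. It therefore has the order of the angle gap $\Delta_{\min}$ of Hu (n.d.) when the rows of the core have norms of constant order.

Let $Q_k(m)$ be the sum of the $m$ largest values of $\theta_k(i)^2$. Let $Q_{k,a}(m)$ be the same sum within cluster $a$. Both are interpolated linearly in $m$, and are constant once all their nodes are used.

**Assumption 1** (Separation and balance)**.** For some $\Delta>0$ and a constant $\beta>0$,

$$\operatorname{sep}(\mathrm{Mat}_k(\mathcal S))\ge\Delta,\qquad Q_{k,a}(m)\ge\beta\,Q_k(m)\qquad\text{for all }k,\ a\text{ and }m\ge1.$$

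The balance condition holds automatically for comparable degrees and comparable cluster sizes. We need no bound on the degrees and no condition on the rank of the core. All constants depend only on $K,r,\beta$. We write $\mathrm{SNR}=\Delta^2/\sigma^2$.

For real $m\ge1$, define

$$q_k(m)=\max\Big\{Q_k(m),\ \|\boldsymbol\theta_k\|^2\min\big(1,\sqrt{m/p_k}\big)\Big\},\qquad \Psi(m)=\frac{m}{q_1(m)\cdots q_K(m)}.$$

The function $q_k$ is continuous and nondecreasing, and $q_k(m)/m$ is nonincreasing. For $0<\vartheta\le\max_i\theta_k(i)$, the *scale* $m_k(\vartheta)$ is the smallest $m\ge1$ with $q_k(m)/m=\vartheta^2$. The two thresholds are

$$T_{\rm stat}(k,\vartheta)=\min_{m\ge m_k(\vartheta)}\Psi(m),\qquad T_{\rm comp}(k,\vartheta)=\max_{1\le m\le m_k(\vartheta)}\Psi(m).\tag{2}$$

They depend only on the sorted degree sequences. Theorem 1 attains both, and Theorems 2 and 3 give the lower bounds.

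## 2 Upper bounds under dTBM

We construct subspaces that retain a share of the signal in each mode, and enlarge that share one scale at a time.

Let $L=2K+3+\lceil\log_2p\rceil$. Draw independent standard Gaussian tensors $\mathcal G_1,\dots,\mathcal G_L$ with average $\bar{\mathcal G}$. The $L$ *copies* $\mathcal Y/(\sigma\sqrt L)+\mathcal G_t-\bar{\mathcal G}$ are independent and have standard Gaussian noise. Write their common mean as $\tilde{\mathcal S}\times_1U_1\cdots\times_KU_K$, where $U_k$ is $\boldsymbol\Theta_k\boldsymbol M_k$ with normalized columns. Let $u_k(i)$ be the nonzero entry in row $i$ of $U_k$, and put

$$B=\frac{\Delta\prod_k\|\boldsymbol\theta_k\|}{\sigma\sqrt L},\qquad \rho_k(m)=\frac{q_k(m)}{\|\boldsymbol\theta_k\|^2}\le1.$$

Assumption 1 and (1) give

$$\operatorname{sep}(\mathrm{Mat}_k(\tilde{\mathcal S}))\ge\beta^{K/2}B,\qquad \frac{\theta_k(i)^2}{\|\boldsymbol\theta_k\|^2}\le u_k(i)^2\le\frac{\theta_k(i)^2}{\beta\|\boldsymbol\theta_k\|^2}.\tag{3}$$

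Mode $k$ is *concentrated* at $m$ if $q_k(m)=Q_k(m)$. Otherwise it is *diffuse*, and then $\rho_k(m)=\sqrt{m/p_k}$. The scale $m$ is *feasible* if

$$B^2\prod_l\rho_l(m)\ge C_*\,m\log p,\tag{4}$$

where the large constant $C_*$ is chosen after all other constants in the lemmas. Condition (4) follows from $\mathrm{SNR}\ge C\Psi(m)\log^2p$ for a suitable $C$.

The core may be ill conditioned, so we isolate its significant directions. Fix a constant $\eta>0$ with $2^K\sqrt{Kr}\,\eta\le\min(\beta^{K/2}/2,1/8)$. The $K$ unfoldings of $\tilde{\mathcal S}$ have at most $Kr$ singular values in total. Hence, for some $\varepsilon\in\{\eta^jB:0\le j\le Kr\}$, none of them lies in $(\eta\varepsilon,\varepsilon)$. Let $\Pi_k$ project onto the left singular vectors of $\mathrm{Mat}_k(\tilde{\mathcal S})$ with singular value at least $\varepsilon$. Then

$$\|\tilde{\mathcal S}-\tilde{\mathcal S}\times_1\Pi_1\cdots\times_K\Pi_K\|_F\le\sqrt{Kr}\,\eta\varepsilon.\tag{5}$$

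A subspace $V\subset\mathbb R^{p_k}$ *captures* $\rho$ if some $G\in\mathbb R^{r_k\times p_k}$ with rows in $V$ satisfies

$$\|G\|\le\rho^{-1/2},\qquad GU_k\Pi_k=\Pi_k,\qquad\|GU_k\|\le2.$$

Enlarging $V$ preserves this property, and $\mathbb R^{p_k}$ captures $1$. Suppose that, for each $a$, the vector $v_a\ne0$ is supported in cluster $a$. Then

$$\langle v_a,u_k\rangle^2\ge\rho\|v_a\|^2\ \text{ for all }a\quad\Longrightarrow\quad\operatorname{span}(v_a)\text{ captures }\rho,\tag{6}$$

because the matrix $G$ with rows $v_a^\top/\langle v_a,u_k\rangle$ has $GU_k=I$.

We identify each subspace with an orthonormal basis. Given $(V_l)_{l\ne k}$ and a fresh copy $\mathcal Y'$, form

$$Z=\mathrm{Mat}_k(\mathcal Y'\times_{l\ne k}V_l^\top)=U_kA+E,\qquad A=\mathrm{Mat}_k(\tilde{\mathcal S}\times_{l\ne k}V_l^\top U_l).\tag{7}$$

The matrix $E$ is standard Gaussian with $d=\prod_{l\ne k}\dim V_l$ columns. If $d=0$, the steps below return the zero subspace. "With high probability" means probability $1-O(p^{-2})$, conditionally on the copies used earlier.

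**Lemma 1** (Signal retained by projection)**.** Suppose $V_l$ captures $\rho_l$ for each $l\ne k$, and let $\rho=\prod_{l\ne k}\rho_l$. Then $\operatorname{sep}(A)\gtrsim B\sqrt\rho$. Moreover, some matrix $N$ satisfies $\|AN-\Pi_k\|\le1/8$ and $\|N\|\lesssim1/(B\sqrt\rho)$.

*Proof of Lemma 1.* Let $G_l$ be as in the definition, and let $\Phi=\big(\bigotimes_{l\ne k}G_lV_l\big)^\top$. Then $\|\Phi\|\le\rho^{-1/2}$ and $A\Phi=\mathrm{Mat}_k(\tilde{\mathcal S}\times_{l\ne k}G_lU_l)$. The matrices $G_lU_l$ fix the projected core in (5), so

$$\|A\Phi-\mathrm{Mat}_k(\tilde{\mathcal S})\|_F\le2^K\sqrt{Kr}\,\eta\varepsilon\le\min(\beta^{K/2}B/2,\ \varepsilon/8).$$

By (3), $\|\Phi\|\operatorname{sep}(A)\ge\operatorname{sep}(A\Phi)\ge\beta^{K/2}B/2$. Let $N_0$ be the pseudoinverse of $\Pi_k\mathrm{Mat}_k(\tilde{\mathcal S})$. It satisfies $\mathrm{Mat}_k(\tilde{\mathcal S})N_0=\Pi_k$ and $\|N_0\|\le1/\varepsilon\lesssim1/B$. Take $N=\Phi N_0$. □

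The *spectral step* returns the column space of a best rank-$r_k$ approximation $\hat Z$ of $Z$.

**Lemma 2** (Spectral step)**.** There are constants $C_1$ and $0<c_0\le\beta/18$ with the following property. Suppose $\|AN-\Pi_k\|\le1/8$ and $\|N\|\le1/s$, where $s^2\ge C_1\sqrt{p_kd}\,\log p$. With high probability, the output of the spectral step captures

$$c_0\min\{1,\ s^2/(p_k\log p)\}.$$

*Proof of Lemma 2.* We use two facts.

First, an $n\times n'$ standard Gaussian matrix $F$ satisfies $\|FF^\top-n'I\|\lesssim\sqrt{n'(n+t)}+n+t$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).

Second, let $H$ have rank at most $r_k$, let $W$ be symmetric, and let $P$ project onto the top $r_k$ eigenvectors of $HH^\top+\alpha I+W$. Then $\|(I-P)H\|^2\le2\|W\|$. Indeed, by Weyl's inequality, the quadratic form of this matrix is at most $\alpha+\|W\|$ at every unit vector in the kernel of $P$.

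Write $\hat Z=PZ=ZR$, with the left and right singular projections $P,R$. Let $R_0$ project onto the row space of $A$. We may assume $N=R_0N$. If $p_k\le d$, apply the two facts to

$$ZZ^\top=ZR_0Z^\top+E(I-R_0)E^\top$$

to obtain $\|(Z-\hat Z)R_0\|^2\lesssim\sqrt{p_kd}\log p$. If $p_k>d$, apply them to

$$Z^\top Z=Z^\top U_kU_k^\top Z+E^\top(I-U_kU_k^\top)E$$

to obtain the same bound for $\|U_k^\top(Z-\hat Z)\|^2$. (For $d\le r_k$, simply $\hat Z=Z$.) In either case, $\|U_k^\top(Z-\hat Z)N\|\le1/16$ when $C_1$ is large.

Since $N$ has rank at most $r$, with high probability we also have $\|U_k^\top EN\|\le1/16$ and $\|EN\|\lesssim\sqrt{p_k\log p}/s$. Thus $G_0=(\hat ZN)^\top$ satisfies

$$G_0U_k=\Pi_k+\Xi,\qquad\|\Xi\|\le\tfrac14,\qquad\|G_0\|\le\|ZN\|\lesssim1+\sqrt{p_k\log p}/s.$$

The matrix $G=(I+\Xi)^{-1}G_0$ has rows in the column space of $\hat Z$. It satisfies $GU_k\Pi_k=\Pi_k$ and $\|GU_k\|\le5/3$. □

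The *labeling step* is used only when $d\le(2^Kr)^K$. Choose $\tau=C\sqrt{\log p}$ so that, with high probability, every row of $E$ has norm at most $\tau$. Nodes $i,j$ *conflict* if the rows $Z_i,Z_j$ have $\operatorname{sep}(Z_i,Z_j)>\tau$.

1. Scan the nodes by decreasing $\|Z_i\|$. A node becomes a *leader* if it conflicts with every earlier leader. Keep at most $r_k$ leaders.
2. If a node conflicts with all leaders but one, give it the label of that leader. Otherwise leave it unlabeled.
3. Set $v_a(i)=\|Z_i\|$ if $i$ has label $a$ and $\|Z_i\|\ge2\tau$, and set $v_a(i)=0$ otherwise. Return the labels and $\operatorname{span}(v_a)$.

**Lemma 3** (Labeling step)**.** Suppose $\operatorname{sep}(A)^2\ge C_2\,m\log p/\rho_k(m)$ for some $m\ge1$ and a large constant $C_2$. With high probability, all nodes with $\theta_k(i)^2\ge q_k(m)/m$ receive correct labels, up to one permutation. If mode $k$ is concentrated at $m$, the returned subspace also captures $c_0\rho_k(m)$.

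*Proof of Lemma 3.* Write $u=u_k$, $\rho=\rho_k(m)$ and $\delta=\operatorname{sep}(A)$. Then $Z_i=u(i)A_{z_k(i)}+E_i$ and $\|A_a\|\ge\delta$. Choose $C_2$ so that

$$16\tau^2/\delta^2\le\beta\rho/(2m).\tag{8}$$

We may assume $\max_i\theta_k(i)^2\ge q_k(m)/m$, since otherwise both claims are empty. By balance at scale $1$ and (3), each cluster has a node with $u(i)^2\ge\beta\rho/m$. By (8), this node has $u(i)\delta>4\tau$.

Nodes in the same cluster never conflict, as is seen by taking $t=u(j)/(u(i)+u(j))$. Call $i$ *strong* if $u(i)\delta>2\tau$. By (1), strong nodes in different clusters always conflict.

The first scanned node $j_a$ of cluster $a$ is strong, because

$$u(j_a)\ge\max_{z_k(i)=a}u(i)-2\tau/\|A_a\|>2\tau/\delta.$$

By induction along the scan, the leaders are exactly the nodes $j_a$. Hence every assigned label is correct, and every strong node is labeled. With (3) and (8), this proves the first claim.

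On the support of $v_a$ we have $\frac23u(i)\|A_a\|\le v_a(i)\le2u(i)\|A_a\|$. This support contains every node of cluster $a$ with $u(i)\delta>4\tau$. If mode $k$ is concentrated at $m$, it follows that

$$\frac{\langle v_a,u\rangle^2}{\|v_a\|^2}\ge\frac19\left(\frac{Q_{k,a}(m)}{\|\boldsymbol\theta_k\|^2}-\frac{16m\tau^2}{\delta^2}\right)\ge\frac{\beta\rho}{18}.$$

Now apply (6). □

**Lemma 4** (Initialization via union bound)**.** Let $m_0$ be feasible. Suppose that $m_0=1$, or that at most two modes are diffuse at $m_0$. Given $m_0$ and $2K+2$ copies, one can construct subspaces $V_k$ of dimension at most $2^Kr$ such that, with high probability, each $V_k$ captures $c_0\rho_k(m_0)$. For $m_0=1$, this takes time $p^{O(rK)}$.

*Proof of Lemma 4.* Write $\rho_l=\rho_l(m_0)$. Let $I_*$ be the set of modes concentrated at $m_0$, and let $J_*$ be its complement.

*Completion.* Given $I\subset[K]$ and subspaces $(V_l)_{l\in I}$ of dimension at most $r$, we *complete* them as follows. Set $V_l=\mathbb R^{p_l}$ for $l\notin I$. Then update these modes one at a time, in increasing order of $p_l$, by spectral steps on fresh copies.

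We claim that if $I=I_*$ and each given $V_l$ captures $c_0\rho_l$, then with high probability every completed $V_l$ captures $c_0\rho_l$. Put $\Lambda=B^2\prod_{l\in I_*}\rho_l$. By (4) and the condition on $m_0$,

$$\Lambda\ge C_*\log p\cdot m_0^{1-|J_*|/2}\prod_{l\in J_*}\sqrt{p_l}\ \ge\ C_*\log p\prod_{l\in J_*}\sqrt{p_l}.\tag{9}$$

Consider the update of $k\in J_*$, and suppose the earlier updates capture $c_0$. We have $d\lesssim\prod_{l\in J_*\setminus\{k\}}p_l$. By Lemma 1 and (9), Lemma 2 applies with $s^2\gtrsim\Lambda$.

If $k$ is not last, (9) gives $\Lambda\ge C_*p_k\log p$, so the update captures $c_0$. If $k$ is last, (4) gives $\Lambda\ge C_*m_0\log p/\rho_k=C_*p_k\rho_k\log p$, so it captures $c_0\rho_k$. This proves the claim.

*Candidates.* Let $n=\lceil m_0\rceil$. A candidate consists of a set $I$ and, for each $l\in I$, the span of $r_l$ vectors in $\{0,1,\dots,p\}^{p_l}$ with at most $n$ nonzero entries each. There are $p^{O(rKm_0)}$ candidates. Complete all of them with the same $K$ copies.

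One candidate is *good*. Take $I=I_*$. On the $n$ largest nodes of cluster $a$ in mode $l$ (all its nodes, if there are fewer), let $v_a(i)=\lceil p\,\theta_l(i)/\max_{z_l(j)=a}\theta_l(j)\rceil$. Rounding up at most doubles the norm. By (6), the span captures $\beta\rho_l/4\ge c_0\rho_l$. By the claim and Lemma 1, its completion satisfies

$$\operatorname{sep}(A)\gtrsim B\prod_{l\ne k}\sqrt{\rho_l}\tag{10}$$

in each mode $k$.

*Selection.* Use one fresh copy to form (7) for every completed candidate and every $k$. Let $\tau_0=C\sqrt{m_0\log p}$. By a chi-square tail bound and a union bound, with high probability $\|E_\Omega\|_F\le\tau_0$ for all candidates and all sets $\Omega$ of at most $n$ rows.

Call a vector $g$ *admissible* if, for some such $\Omega$ and some nonnegative unit vector $f\in\mathbb R^\Omega$,

$$g=Z_\Omega^\top f,\qquad\|Z_\Omega-fg^\top\|_F\le\tau_0.$$

The *score* of a candidate in mode $k$ is the largest value of $\operatorname{sep}(g_1,\dots,g_{r_k})$ over admissible vectors. For each $k$, select a candidate with the highest score.

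Fix $k\in I_*$. For the good candidate, take $f$ proportional to $u_k$ on the $n$ largest nodes of cluster $a$. The residual is $(I-ff^\top)E_\Omega$, so the resulting $g_a$ is admissible. It lies within $\tau_0$ of $\mu_aA_a$, where $\mu_a^2\ge\beta\rho_k$. By (1), (4) and (10), the highest score is $\gtrsim B\prod_l\sqrt{\rho_l}$, and it exceeds $4\sqrt r\,\tau_0$.

Now let $g$ be admissible for the selected candidate. Then $\|(U_kA)_\Omega-fg^\top\|_F\le2\tau_0$. The restriction $f_b$ of $f$ to some true cluster $b$ has $\|f_b\|^2\ge1/r$. Multiplying by $f_b^\top/\|f_b\|^2$ gives

$$\|g-\mu A_b\|\le2\sqrt r\,\tau_0,\qquad 0<\mu=\frac{\langle f_b,u_k\rangle}{\|f_b\|^2}\le\sqrt{2r\rho_k/\beta}.$$

Apply this to the $r_k$ vectors that attain the score. Their approximations $\mu A_b$ have separation at least half the score. In particular, the $r_k$ clusters $b$ are distinct. By (1), the selected candidate satisfies (10) in mode $k$, with a smaller constant.

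*Output.* On a fresh copy, run the labeling step in each mode $k$ with the candidate selected for $k$. Call the resulting subspace $V_k^0$. For $k\in I_*$, it captures $c_0\rho_k$ by (4), (10) and Lemma 3.

Using the last $K$ copies, complete $(V_k^0)_{k\in I}$ for every $I\subset[K]$. In each mode, return the sum of the $2^K$ subspaces obtained. The term $I=I_*$ gives the conclusion. When $m_0=1$, the admissible vectors are the rows of $Z$, which gives the running time. □

**Theorem 1** (Recovery at both thresholds)**.** Under Assumption 1, there is a constant $C$ such that the following hold for large $p$.

(a) There is a randomized estimator that uses only $\mathcal Y,\sigma,r_1,\dots,r_K$ and runs in time $p^{O(rK)}$. With probability at least $1-1/p$, it recovers every mode $k$ at every level $\vartheta$ for which

$$\mathrm{SNR}\ge C\,T_{\rm comp}(k,\vartheta)\log^2p.$$

(b) Fix $k$ and $\vartheta$, and suppose

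$$\mathrm{SNR}\ge C\,T_{\rm stat}(k,\vartheta)\log^2p.$$

Then an estimator that also knows the sorted degree sequences recovers mode $k$ at level $\vartheta$ with probability at least $1-1/p$.

*Proof of Theorem 1.* Let $m_0$ satisfy the conditions of Lemma 4, and suppose all scales in $[m_0,m_1]$ are feasible. Start from the subspaces of Lemma 4 and run $\lceil\log_2p\rceil$ rounds, each on a fresh copy. A round forms (7) for every $k$ from the current subspaces. It then replaces each $V_k$ by the sum of the outputs of the spectral and labeling steps. The new dimensions are at most $2r$.

We show by induction that, after round $j$, each $V_k$ captures $c_0\rho_k(m)$ with $m=\min(2^jm_0,m_1)$. Before the round, each $V_l$ captures $c_0\rho_l(m)/2$, because $\rho_l(m)/m$ is nonincreasing. By Lemma 1 and (4),

$$\min\{\operatorname{sep}(A)^2,\ \|N\|^{-2}\}\gtrsim C_*\,m\log p/\rho_k(m).\tag{11}$$

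If mode $k$ is concentrated at $m$, Lemma 3 completes the induction step. If it is diffuse, then $m/\rho_k(m)=p_k\rho_k(m)\ge\sqrt{p_k}$. Since $d$ is bounded, Lemma 2 completes the step.

Because $\rho_k(m)=1$ for $m\ge p$, the final subspaces capture $c_0\rho_k(m_1)$. Hence (11) holds at $m_1$. Run the labeling step on the last copy, and give unlabeled nodes arbitrary labels. By Lemma 3, all nodes with $\theta_k(i)^2\ge q_k(m_1)/m_1$ are labeled correctly, in every mode. The failure probability is $O(p^{-2}\log p)$, and the procedure does not use $m_1$.

For (a), take $m_0=1$, and let $m_1$ be the largest number such that all of $[1,m_1]$ is feasible. If scale $1$ is not feasible, there is nothing to prove. Every pair $(k,\vartheta)$ in (a) has $m_k(\vartheta)\le m_1$, and so $\vartheta^2\ge q_k(m_1)/m_1$.

For (b), let $m_0=m_1$ be the largest minimizer of $\Psi$ on $[m_k(\vartheta),\infty)$. It exists because $\Psi$ is continuous and tends to infinity. If two modes were diffuse at $m_0$, the product of their functions $q_l$ would be proportional to $m$ near $m_0$. Then $\Psi$ would be nonincreasing there, contradicting the choice of $m_0$. So Lemma 4 applies. □

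**Remark 1.** Hu (n.d.) explains the MLE rate $\sigma^2/(p^{K-1}\Delta_{\min}^2)$ as a ratio of parameters to sample size. For degrees of constant order and $p_k\asymp p$, this rate has the order of $\Psi(p)/\mathrm{SNR}$. The curve $\Psi$ gives a ratio of the same kind at every scale $m$. An exhaustive search needs the ratio to be small at one scale above that of the node. The polynomial-time estimator needs it to be small at every scale below. Theorem 1 includes $K=2$, but it concerns the estimators above and makes no claim about the MLE.

**Remark 2.** The closest algorithmic idea is due to Xu et al. (2025). They grow a support iteratively in single-spike sparse PCA. Up to a logarithm, their sufficient sample size is $\max_m m/Q(m)^2$, with $m$ ranging up to the sparsity of the unit spike. This is the analogue of $T_{\rm comp}$ for two concentrated modes. The spectral step follows tensor unfolding (Montanari and Richard, 2014; Han et al., 2022), and splitting by added Gaussian noise is standard.

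## 3 Lower bounds under dTBM

We prove both lower bounds with one prior, which has exactly the prescribed degrees.

Fix sorted sequences $\omega_l(1)\ge\dots\ge\omega_l(p_l)>0$ such that

$$\omega_l(2)^2\ge4\beta\,\omega_l(1)^2\qquad\text{for all }l\in[K].\tag{12}$$

Assumption 1 already forces (12) without the factor $4$. Fix a mode $k$ and a level $\vartheta=\omega_k(t)$ with $t\ge3$. Let $y$ be a fair random sign. Construct independent vectors $x_l\in\mathbb R^{p_l}$ as follows.

1. Set $x_l(1)=\omega_l(1)$ and $x_l(2)=-\omega_l(2)$. In mode $k$, also set $x_k(3)=y\vartheta$.
2. Split the unused values, in decreasing order, into consecutive *groups* of two, with possibly one final singleton. Give each group the signs $(+,-)$, multiplied by an independent fair sign.
3. Place these signed values on the unused positions by a uniform random permutation.

Let $\mathcal Y=\Delta\,x_1\otimes\dots\otimes x_K+\mathcal E$. This is a two-cluster dTBM with $\boldsymbol\theta_l=|x_l|$, labels given by the signs, and core $\Delta(1,-1)^{\otimes K}$.

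The separation condition in Assumption 1 clearly holds. To check balance, let $\omega'$ be $\omega_l$, with $\vartheta$ removed once if $l=k$, and padded with zeros. For integer $m$, each cluster has $Q_{l,a}(m)\ge\Sigma:=\sum_{j\le m}\omega'(2j)^2$. By (12),

$$Q_l(m)\le\omega_l(1)^2+\omega_l(2)^2+2\Sigma\le\Sigma/\beta.$$

Recovery of mode $k$ at level $\vartheta$ determines $y$, through the labels of nodes $1$ and $3$. In the proofs we divide $\mathcal Y$ by $\sigma$, and write $\lambda^2=\mathrm{SNR}$ and $\mathcal X=\lambda\,x_1\otimes\dots\otimes x_K$.

At scale $m$, call the first $\lceil m\rceil$ groups *heavy* and the others *light*. The fixed positions and the heavy groups contain at most $7m$ nodes in each mode. Each light value has square at most $q_l(m)/m$. If mode $l$ has a light group, then $m<p_l$, and therefore

$$\|\omega_l\|^4/p_l\le q_l(m)^2/m.\tag{13}$$

**Lemma 5** (Overlap at every scale)**.** Given $y$, let $x_l,x_l'$ be independent draws from the prior. There is a constant $C_3\ge1$ such that, for all $m\ge1$,

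$$\mathbb P\big(|\langle x_l,x_l'\rangle|>C_3\,q_l(m)\log p\big)\le3p^{-4Km}.$$

*Proof of Lemma 5.* Write $q=q_l(m)$ and $x_l=h+\xi$, where $\xi$ contains the light values. Decompose $x_l'=h'+\xi'$ in the same way. By Cauchy–Schwarz,

$$|\langle h,x_l'\rangle|+|\langle\xi,h'\rangle|\le2Q_l(7m)\le14q.$$

It remains to bound $\langle\xi,\xi'\rangle$ when light groups exist. Condition on $x_l'$, and let $W=\sum_j\xi(j)^2\xi'(j)^2$. Each term is at most $b=(q/m)^2$. At least $p_l/4$ positions are permuted, so (13) gives $\mathbb EW\le4mb$.

A uniformly permuted vector is negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of their expectations. Using $e^v\le1+2v$ on $[0,1]$, we get $\mathbb Ee^{W/b}\le e^{8m}$. Thus $W\le b(8m+s)$ except with probability $e^{-s}$.

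Given also the permutation, $\langle\xi,\xi'\rangle$ is a sum of independent signs whose squared coefficients total at most $2W$. By Hoeffding's inequality, $|\langle\xi,\xi'\rangle|\le2\sqrt{Ws}$ except with probability $2e^{-s}$. Take $s=4Km\log p$. □

**Theorem 2** (Statistical lower bound)**.** Assume (12), and let $\vartheta=\omega_k(t)$ with $t\ge3$. For every estimator, there is a two-cluster dTBM with sorted degrees $(\omega_l)$ that satisfies Assumption 1 and has

$$\mathbb P(\text{mode $k$ is recovered at level }\vartheta)\le\frac12+C\left(\frac{\mathrm{SNR}\cdot\log^{K-1}p}{T_{\rm stat}(k,\vartheta)}\right)^{1/2}.$$

*Proof of Theorem 2.* Let $m_0=m_k(\vartheta)$ and $\gamma=\mathrm{SNR}/T_{\rm stat}(k,\vartheta)$. By (2),

$$\lambda^2\prod_lq_l(m)\le\gamma m\qquad\text{for all }m\ge m_0.\tag{14}$$

We may assume $\gamma C_3^K\log^{K-1}p\le1/2$, since otherwise the bound is trivial.

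We first show that the posterior has small overlap with the truth. Condition on $y$. For a pair $(x,x')$, let $\mathcal A_m$ be the event that $|\langle x_l,x_l'\rangle|>C_3q_l(m)\log p$ for some $l$. These events decrease in $m$ and are empty for $m\ge p$. For $m\ge m_0$, (14) gives $\langle\mathcal X,\mathcal X'\rangle\le(m/2)\log p$ outside $\mathcal A_m$. Splitting $\mathcal A_{m_0}$ along the scales $2^jm_0$ and using Lemma 5, two independent prior draws satisfy

$$\mathbb E\big[\mathbb 1_{\mathcal A_{m_0}}e^{\langle\mathcal X,\mathcal X'\rangle}\big]\le\sum_{j\ge0}3K\,p^{-(4K-1)2^jm_0}\lesssim p^{-2K}.\tag{15}$$

Now let $x$ be the truth and $x'$ a draw from the posterior given $(\mathcal Y,y)$. The density of $x'$ with respect to the prior is $\exp(\langle\mathcal Y,\mathcal X'\rangle-\|\mathcal X'\|_F^2/2)/\mathcal L$, where $\mathcal L$ is the likelihood ratio of $\mathcal Y$ against pure noise. A change of measure gives $\mathbb P(\mathcal L\le p^{-K})\le p^{-K}$. The numerator has mean $e^{\langle\mathcal X,\mathcal X'\rangle}$ over the noise. By (15), this pair therefore has $\mathbb P(\mathcal A_{m_0})\lesssim p^{-K}$.

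Let $\mathcal C=\lambda\bigotimes_{l\ne k}x_l$. We always have $|\langle x_l,x_l'\rangle|\le\|\omega_l\|^2\le\sqrt p\,q_l(m_0)$. Splitting according to $\mathcal A_{m_0}$ gives

$$\mathbb E\|\mathbb E[\mathcal C\mid\mathcal Y,y]\|_F^2=\mathbb E\langle\mathcal C,\mathcal C'\rangle\lesssim\lambda^2\log^{K-1}p\prod_{l\ne k}q_l(m_0).\tag{16}$$

We next bound the information about $y$. Let $\mathcal Y_s$ be the data in which slice $3$ of mode $k$ equals $\mathcal W_s=\sqrt s\,y\,\mathcal C+\text{noise}$, so that $\mathcal Y_{\vartheta^2}=\mathcal Y$. The other slices $\mathcal Y_-$ are independent of $y$. By the chain rule,

$$I(y;\mathcal Y_s)=I(y\mathcal C;\mathcal W_s\mid\mathcal Y_-)-I(y\mathcal C;\mathcal W_s\mid\mathcal Y_-,y).$$

In a Gaussian channel with signal $\sqrt s\,v$, the derivative of the mutual information in $s$ is half the minimum mean squared error of $v$ (Guo et al., 2005). Applying this conditionally to both terms gives

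$$\frac{d}{ds}I(y;\mathcal Y_s)=\frac12\mathbb E\|\mathbb E[\mathcal C\mid\mathcal Y_s,y]\|_F^2-\frac12\mathbb E\|\mathbb E[y\mathcal C\mid\mathcal Y_s]\|_F^2.$$

The first term is nondecreasing in $s$, because a weaker slice can be simulated from a stronger one. Integrate up to $\vartheta^2=q_k(m_0)/m_0$. By (14) and (16), $I(y;\mathcal Y)\lesssim\gamma\log^{K-1}p$.

By Pinsker's inequality, any guess of $y$ is correct with probability at most $1/2+\sqrt{I(y;\mathcal Y)/2}$. The claimed bound thus holds on average over the prior, and hence at some parameter in its support. □

For the computational bound, let $\kappa_j(x)$ be the tensor of joint cumulants of order $j$ of a random vector $x$. Let $\kappa_j(y;x)$ be the tensor of joint cumulants of $y$ and $j$ coordinates of $x$.

**Lemma 6** (Cumulants after revealing the heavy nodes)**.** Let $1\le m\le m_k(\vartheta)$. There is side information $\mathcal F$, independent of $y$, given which the modes remain independent and, for all $l$ and $j\ge1$,

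$$\|\kappa_j(x_l)\|_F^2\le(Cj^2)^j\,\frac{q_l(m)^j}{m^{j-1}},\qquad\|\kappa_j(y;x_k)\|_F^2\le(Cj^2)^j\,\frac{q_k(m)^j}{m^{j}}.$$

*Proof of Lemma 6.* Fix $l$, write $q=q_l(m)$, and let $n$ be the number of light groups. If $n>0$, deal these groups cyclically, in decreasing order, into $\nu=\min(n,\lceil\sqrt{mp_l}\rceil)$ bins. Let $\mathcal F$ reveal the signs and positions of the heavy values, and the set of positions occupied by each bin.

Suppose a bin has $b$ positions and sum of squares $w$. Its first group contributes at most $2q/m$. Later groups exist only if $\nu\ge\sqrt{mp_l}$, and each is bounded by the average over the preceding round of dealing. By (13), they contribute at most $\|\omega_l\|^2/\nu\le q/m$ in total. Hence $w\le3q/m$.

Each bin has $b\ge n/(2\nu)$, so $\sum_{\rm bins}1/b\le2\nu^2/n$. This is at most $2m$ if $n\le m$. If $n>m$, then $p_l\le7m+2n\le9n$, and it is at most $72m$. In mode $k$, count position $3$ as one more bin. It has $w=\vartheta^2\le q/m$. In all cases, $\sum_{\rm bins}1/b\le73m$.

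Given $\mathcal F$, the vector $x_l$ is a fixed vector of squared norm at most $7q$, plus independent symmetric vectors $\xi$, one on each bin. This proves the first bound for $j=1$.

Each $\xi$ is exchangeable on its bin. Its covariance has eigenvalue at most $w/b$ along the constant vector, because the group signs are independent and the two values of a group have opposite signs. If $b\ge2$, the other eigenvalues are equal and at most $w/(b-1)$. For an independent copy $\xi'$ and $j\ge2$, we obtain

$$\|\mathbb E\xi^{\otimes j}\|_F^2=\mathbb E\langle\xi,\xi'\rangle^j\le w^{j-2}\|\mathrm{Cov}(\xi)\|_F^2\le w^j\min(1,2/b).$$

The moment formula expresses $\kappa_j(\xi)$ as a combination of outer products of moment tensors. Its coefficients have absolute sum at most $j^j$, and the terms containing $\mathbb E\xi$ vanish. Thus $\|\kappa_j(\xi)\|_F^2\le2j^{2j}w^j/b$. The cumulant tensors of the bins add and have disjoint supports. Summing over the bins proves the first bound.

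Finally, the only possibly nonzero entry of $\kappa_j(y;x_k)$ is $\vartheta^j\kappa_{j+1}(y)$, and $|\kappa_{j+1}(y)|\le(j+1)^{j+1}\le(4j)^j$. □

**Theorem 3** (Low-degree lower bound)**.** Assume (12), and let $\vartheta=\omega_k(t)$ with $t\ge3$. Under the prior above, every polynomial $f$ of degree at most $D$ in the entries of $\mathcal Y$ satisfies

$$\big(\mathbb E[y\,f(\mathcal Y)]\big)^2\le C\,D^{4K}\,\frac{\mathrm{SNR}}{T_{\rm comp}(k,\vartheta)}\ \mathbb E[f(\mathcal Y)^2].$$

*Proof of Theorem 3.* Let $m\le m_k(\vartheta)$ attain the maximum in (2), and put

$$\gamma=\frac{\mathrm{SNR}}{T_{\rm comp}(k,\vartheta)}=\frac{\lambda^2}{m}\prod_lq_l(m).$$

By Cauchy–Schwarz, it suffices to prove the inequality given the side information $\mathcal F$ of Lemma 6.

For a signal $\mathcal X$ in independent standard Gaussian noise and a scalar target $y$, Schramm and Wein (2022, Theorem 2.2) show that

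$$\sup_{\deg f\le D}\frac{(\mathbb E[y\,f(\mathcal Y)])^2}{\mathbb E[f(\mathcal Y)^2]}\le\sum_{j=0}^D\frac{\|\kappa_j(y;\mathcal X)\|_F^2}{j!}.\tag{17}$$

The term $j=0$ is $(\mathbb Ey)^2=0$. For $j\ge1$, arrange the variables in $j+1$ rows. One row holds $y$, and each other row holds the $K$ factors of an entry of $\mathcal X/\lambda$.

By Leonov and Shiryaev (1959), the joint cumulant of the row products is a sum over the partitions of all these variables that connect the rows. Each partition contributes the product of the cumulants of its cells. Since the modes are independent, each cell must lie in a single mode, with $y$ counted in mode $k$. There are at most $(4j)^{Kj}$ such partitions.

For one partition, the resulting tensor is an outer product, so its Frobenius norm factors over the cells. By Lemma 6, its contribution to $\kappa_j(y;\mathcal X)$ has squared norm at most

$$\lambda^{2j}(Cj^2)^{Kj}\prod_lq_l(m)^j\cdot m^{-\sum_{\rm cells}(|\text{cell}|-1)}.$$

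Connecting $j+1$ rows requires $\sum_{\rm cells}(|\text{cell}|-1)\ge j$. The triangle inequality now gives $\|\kappa_j(y;\mathcal X)\|_F^2\le(C'j^{4K}\gamma)^j$.

If $C'D^{4K}\gamma\le1/2$, the right side of (17) is at most $2C'D^{4K}\gamma$. Otherwise the claim holds because the left side is at most $1$. □

**Remark 3.** Theorems 1(b) and 2 locate the minimax threshold within a factor of order $\log^{K+1}p$. Theorem 3 excludes polynomials of any polylogarithmic degree once the SNR is a suitable polylogarithmic factor below $T_{\rm comp}$. Its proof allows the coefficients to depend on the true positions and labels of the heavy nodes. It is not a lower bound against all polynomial-time algorithms. Both lower bounds use one two-cluster core, and other cores can be easier.

**Remark 4.** The change of measure in Theorem 2 is the planting argument of Achlioptas and Coja-Oghlan (2008). Lemma 5 bounds overlap quantiles, which Bandeira et al. (2022) related to low-degree detection. Tsirkas et al. (2026) relate them to low-degree estimation for priors with nonnegative low-order cumulants, a condition not needed here. Conditioning on latent variables in cumulant bounds was developed by Even et al. (2025). Fu and Sohn (2026) obtain a sharper dependence on $D$ for tensor PCA with a Bernoulli prior or a fixed i.i.d. prior with controlled moments. Theorem 3 instead treats every degree sequence satisfying (12).

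## 4 Thresholds under TBM and power-law dTBM

We evaluate (2) in two cases. In the tensor block model (TBM) of Wang and Zeng (2019), all degrees equal $1$. Let $\delta_{\min}$ be the smallest squared distance between two rows of an unfolding of $\mathcal S$.

**Corollary 1** (TBM with arbitrary dimensions)**.** Let $p_1\ge\dots\ge p_K\ge3$ and $p_*=\prod_lp_l$. Suppose every cluster of mode $k$ has at least $\beta p_k$ nodes, with $\beta\le1/4$. Then Theorems 1–3 hold for exact recovery of mode $k$ in the TBM, with $\mathrm{SNR}=\delta_{\min}/\sigma^2$ and the following thresholds.

| Mode | $T_{\rm stat}$ | $T_{\rm comp}$ |
|---|---|---|
| $k=1$ | $p_1/p_*$ | $\max(p_*^{-1/2},\ p_1/p_*)$ |
| $k\ge2$ | $\sqrt{p_1p_2}/p_*$ | $p_*^{-1/2}$ |

*Proof of Corollary 1.* Here $q_l(m)=\sqrt{p_l\min(m,p_l)}$ and $m_k(1)=p_k$. The curve $\Psi$ is nonincreasing on $[1,p_2]$ and increasing afterwards. Its values at $1,p_2,p_1$ give the table. The prior of Section 3 is a TBM with $\delta_{\min}=2^{K+1}\Delta^2$, which gives the lower bounds.

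For the upper bounds, we convert the Euclidean gap into separation. Split $\mathcal Y$ into two independent copies with noise variance $2\sigma^2$. From the first copy $\mathcal Y'$, compute $h=\|\mathcal Y'\|_F+3\sigma\sqrt{p_*}$. Then $h\ge\|\mathcal S\|_F$ except with exponentially small probability.

Extend each mode of the second copy by an artificial cluster of $p_k$ nodes, with simulated noise. Give a new core entry the value $h$ if exactly one of its indices is artificial, and $-h$ otherwise. The artificial row then has separation at least $h\ge\sqrt{\delta_{\min}}/2$ from each original row. Two original rows satisfy

$$\tfrac12\|S_a-S_b\|\le\|tS_a-(1-t)S_b\|+|2t-1|h,$$

and each term on the right is at most the norm of the same combination of the extended rows. The extended core thus has separation at least $\sqrt{\delta_{\min}}/4$. Theorem 1 applies with $r+1$ and $\beta/2$. □

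**Corollary 2** (Power-law degrees)**.** Let $p_k=p$ and $\omega_k(t)=(p/t)^{1/\alpha}$ for all $k$, with fixed $\alpha>0$. The thresholds for exact recovery have the following orders, with constants depending also on $\alpha$.

| Tail index | $T_{\rm stat}$ | $T_{\rm comp}$ |
|---|---|---|
| $\alpha\ge4$ | $p^{-(K-1)}$ | $p^{-K/2}$ |
| $\frac{2K}{K-1}\le\alpha\le4$ | $p^{-(K-1)}$ | $p^{-2K/\alpha}$ |
| $2<\alpha\le\frac{2K}{K-1}$ | $p^{-(K-1)}$ | $p^{-(K-1)}$ |
| $0<\alpha<2$ | $p^{-2(K-1)/\alpha}$ | $p^{-2(K-1)/\alpha}$ |

At $\alpha=2$, both equal $p^{-(K-1)}$ up to logarithms. Condition (12) holds when $4\beta\le2^{-2/\alpha}$.

*Proof of Corollary 2.* Let $\alpha>2$ and $g=\min(1/2,1-2/\alpha)$. For $m\le p$, we have $Q_k(m)\asymp p(m/p)^{1-2/\alpha}$. Hence

$$q_k(m)\asymp p\,(m/p)^g,\qquad\Psi(m)\asymp p^{-(K-1)}(m/p)^{1-Kg}.$$

Also $p\le m_k(1)\lesssim p$, and $\Psi$ is proportional to $m$ beyond $p$. Thus $T_{\rm stat}\asymp\Psi(p)$ and $T_{\rm comp}\asymp\max(\Psi(1),\Psi(p))$.

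For $\alpha<2$, we have $q_k(m)\asymp p^{2/\alpha}$ for all $m$. So $\Psi(m)\asymp mp^{-2K/\alpha}$ and $m_k(1)\asymp p^{2/\alpha}$. The same estimates hold up to logarithms at $\alpha=2$. □

**Remark 5.** Han et al. (2022) established the exponents $p^{-(K-1)}$ and $p^{-K/2}$ for the TBM with comparable dimensions. Hu and Wang (2023) found the same exponents for the dTBM in the worst case over degrees. Both papers also give exponential error rates, and base their hardness results on hypergraphic planted clique. Corollary 2 shows that, for a given degree sequence, the gap between these exponents can shrink or vanish.

Profiles with $s$ equal degrees and negligible remaining degrees also fit (2). They give $T_{\rm stat}\asymp s^{1-K}$ and $T_{\rm comp}\asymp\min(1,p^{K/2}/s^K)$ for the $s$ large nodes when $p_k=p$. These agree up to logarithms with the known thresholds of sparse tensor PCA (Niles-Weed and Zadik, 2020; Choo and d'Orsi, 2021; Luo and Zhang, 2022).

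**Remark 6.** The decisive scale need not be an endpoint. Let $p_k=p$. Give each cluster one hub with $\theta^2=H\in[\sqrt p,p]$, and give all other nodes degree $1$. Then $q_k(m)\asymp\max(H,\sqrt{mp})$ for $m\le p$, and $\Psi$ is largest, up to a constant, at $m=H^2/p$. For exact recovery,

$$T_{\rm stat}\asymp p^{-(K-1)},\qquad T_{\rm comp}\asymp\frac1{pH^{K-2}}.$$

With comparable cluster sizes, one node of degree $\sqrt p$ per cluster therefore lets a polynomial-time estimator reach the statistical threshold, up to a factor $\log^2p$.

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In *IEEE Symposium on Foundations of Computer Science*.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *Advances in Neural Information Processing Systems*.

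Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.

Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282.

Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84(5):1666–1698.

Hu, J. (n.d.). (Polynomial) MLE error in dTBM and TBM. Research note.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, 69(6):3880–3919.

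Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, 11(1):286–295.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 4(3):319–329.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *The Annals of Statistics*, 50(1):584–613.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50(3):1833–1858.

Tsirkas, K., Wang, L., and Zadik, I. (2026). The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.

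Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *Advances in Neural Information Processing Systems*.

Xu, M., Wang, J., and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.
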